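# Data Rate for Average Consensus with Blind Broadcasts over Switching Networks: Θ(log N) Times the Entropy in the High-Entropy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantized consensus protocols use a number of bits that does not depend on the size of the network. In this paper, we show that this is impossible for average consensus at a prescribed convergence rate when the topology switches and the agents broadcast without knowing who will hear them. We consider $N$ labelled agents with identical, noise-free, controllable and observable linear dynamics and bounded initial states. The directed topology is arbitrary, except that its union over each window of $W$ steps is strongly connected. Let $h_\gamma$ be the entropy of one agent relative to the required convergence factor $\gamma$. Every protocol needs at least $\frac12(1+\lfloor\log_2N\rfloor)Wh_\gamma$ bits per agent per step. A deterministic protocol succeeds with $(2\ln N+\ln\ln N+O(1))Wh_\gamma+O(N^3\log N)$ bits, however unstable the agents are. The minimum data rate is therefore $\Theta(Wh_\gamma\log N)$ whenever $Wh_\gamma\ge N^3$. If $W=1$ and each agent knows its current listeners, the coefficient of $h_\gamma$ in the upper bound drops to $2+o(1)$.

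## I. Introduction

Agents that seek agreement through a digital network can exchange only finitely many bits at each step, and a central question is how many they need. Quantized consensus was introduced in [1]. With a dynamic encoding scheme, one bit suffices for exponentially fast average consensus of single integrators on a fixed undirected graph [2]. Finite data rates for general linear agents were obtained in [3], [4]. Qiu, Xie and Hong [5] considered oscillators of order $2m$, each of which broadcasts one quantized signal to all its neighbors. They showed that between $m$ and $2m$ bits suffice on a fixed connected undirected graph of any size, and they left switching directed topologies and unstable poles open.

For switching topologies, a few quantization levels are known to suffice for single integrators [6], [7], but the convergence rate is not prescribed in these results. Unstable agents on switching networks have been studied with unquantized communication [8]. For a single plant, the data rate needed to make an error decay like $\gamma^t$ is an entropy $h_\gamma$ determined by the poles [9], [10]. It is natural to ask what multiple of this entropy a switching network requires. Cut-set arguments, as used for distributed computation in [11]–[13], give a multiple that does not grow with the number $N$ of agents. Sending every agent's data to every other agent, as in algorithms for dynamic networks [14], [15], costs a multiple of order at least $N$.

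In this paper, we show that the right order at high entropy is $\log N$. We keep the broadcast structure of [5] and call a broadcast *blind* when the sender does not know who will hear it. The agents are labelled, noise-free, controllable and observable, and their initial states are bounded. If the union of the graphs over each window of $W$ steps is strongly connected, the minimum data rate $R^*$ for average consensus satisfies

$$
\tfrac12\big(1+\lfloor\log_2N\rfloor\big)Wh_\gamma\;\le\;R^*\;\le\;\big(2\ln N+\ln\ln N+O(1)\big)Wh_\gamma+O(N^3\log N).
$$

The lower bound holds for every value of $h_\gamma$ and for arbitrary nonlinear protocols with unlimited memory. The upper bound is attained by one deterministic protocol for all admissible switching signals. The ratio of the two coefficients of $Wh_\gamma$ tends to $4\ln2<2.78$. Because of the additive term, we claim that the bounds match in order only for $Wh_\gamma\ge N^3$.

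The lower bound uses a random knockout tournament as the topology. We show that every group in the tournament must reveal its partial sum, and that a blind sender pays separately for each of the $\log_2N$ levels. The first step is a conditional independence argument familiar from secure summation; see [16, Lemma 1]. The second adapts the converse for broadcast channels with delayed feedback [17]–[19].

The upper bound builds on the idea of Maddah-Ali and Tse [17], also developed for erasure channels in [18], [19], of combining packets that were overheard by the wrong receivers. Those schemes rely on channel statistics, whereas our switching is arbitrary. We remove this reliance by combining queue-based scheduling [20], [21] with a minimax argument in the manner of Blackwell [22]. The sum is then distributed by a static network code, following [23].

Section II formulates the problem. Section III treats the static case, in which the agents only have to add their data. Section IV derives the data rate for general linear agents. Section V gives a numerical example, and Section VI concludes. Two coding lemmas are proved in the Appendix.

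Throughout, $\log$ is the binary logarithm, $x^+=\max\{x,0\}$, $\log^+x=\log\max\{x,1\}$, and $\|\cdot\|$ is the infinity norm. Shannon entropy and mutual information are denoted by $H$ and $I$. We write $\mathcal V=\{1,\dots,N\}$.

## II. Problem Formulation

Consider $N\ge2$ agents

$$
x^i(t+1)=Ax^i(t)+Bu_i(t),\qquad y_i(t)=Cx^i(t),\qquad i\in\mathcal V,\tag{1}
$$

where $x^i(t)\in\mathbb R^n$. The topology at time $t$ is a directed graph $\mathcal G(t)$ on $\mathcal V$, in which an edge $(i,j)$ means that $j$ hears $i$.

**Assumption 2.1.** $(A,B)$ is controllable and $(C,A)$ is observable.

**Assumption 2.2.** $\|x^i(0)\|\le C^*$ for all $i$, where $C^*>0$ is known.

**Assumption 2.3.** For a known integer $W\ge1$ and every $k\ge0$, the union of $\mathcal G(t)$ over $kW\le t<(k+1)W$ is strongly connected.

The agents know the model, the time, $N$ and their own labels. In a *protocol of rate $R$*, agent $i$ broadcasts at each time one symbol $s_i(t)$ from an alphabet of $2^R$ symbols. Its current out-neighbors receive the symbol and know who sent it. Silence, if used, counts as a symbol.

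The symbol $s_i(t)$ is a Borel function of $y_i(0),\dots,y_i(t)$ and of what agent $i$ received before time $t$. In particular, it does not depend on $\mathcal G(t)$. The input $u_i(t)$ is a Borel function of the same data and of what is received at time $t$.

Let $\bar x=\frac1N\sum_ix^i(0)$ and $0<\gamma\le1$. A protocol achieves *average consensus with factor $\gamma$* if

$$
\sup_{t\ge0}\ \gamma^{-t}\,\|x^i(t)-A^t\bar x\|<\infty,\qquad i\in\mathcal V,\tag{2}
$$

for all initial states and switching signals allowed by Assumptions 2.2 and 2.3. For $\gamma=1$ this only asks for a bounded error. We denote the least rate of such a protocol by $R^*$.

With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, define

$$
h_\gamma=\sum_{j=1}^n\log^+\frac{|\lambda_j|}{\gamma}.\tag{3}
$$

This formula is continuous in $\gamma>0$.

**Remark 2.1.** Some condition on the common trajectory is needed, since otherwise each agent could steer its own state to zero without communicating. Condition (2) holds for every protocol whose inputs sum to zero and whose disagreements are $O(\gamma^t)$. The protocols of [2] and [5] on fixed undirected graphs are of this kind.

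## III. Static Case

In this section each agent holds a private datum, and all agents must find the sum. Communication proceeds in *rounds*, each with a strongly connected graph. In every round, each agent blindly broadcasts one of $2^R$ symbols.

### A. Necessary data rate

Let $N=2^L$ with $L\ge1$. For $0\le\ell\le L$, divide $\mathcal V$ into consecutive *groups* of size $2^\ell$, said to be of level $\ell$.

The graph of one round is generated as follows. Each agent is the *delegate* of its group of level $0$. In each group of level $\ell\ge1$, the delegates of the two halves are joined by an undirected edge, and a fair coin selects one of them as the delegate of the group. The result is a spanning tree, which we call a *tournament tree*. All coins in all rounds are independent, and $\Gamma$ denotes their collection.

The data $z_1,\dots,z_N$ are uniform on a finite abelian group $\mathbb A$, and are independent of each other and of $\Gamma$. Put $\beta=\log|\mathbb A|$. We allow each symbol to depend on all coins of earlier rounds. After $T$ rounds, each agent estimates $\sum_iz_i$ from its datum, its received symbols and $\Gamma$. Let $\epsilon$ be the probability that some estimate is wrong, and put $\delta=1+\epsilon\beta$.

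Let $Z_\ell$ be the list of the sums of the data over the groups of level $\ell$. Let $M_\ell^k$ be the list of symbols sent in rounds $1,\dots,k$ by the level-$\ell$ delegates of the respective rounds, and put $M_\ell=M_\ell^T$. All entropies in this subsection are conditional on $\Gamma$. Thus $H(Z_\ell)=2^{L-\ell}\beta$.

**Lemma 3.1.** For $0\le\ell\le L-1$, the following hold.

1) $H(Z_\ell\mid M_\ell)\le2^{L-\ell}\delta$.

2) $H(M_{\ell+1}\mid Z)\ge\frac12H(M_\ell\mid Z)$ for every function $Z$ of the data.

*Proof.* 1) Fix $\Gamma$. Every edge between two groups of level $\ell$ joins their delegates. By induction on $k$, the symbols sent in round $k$ by the members of such a group are functions of the group's data and of $M_\ell^{k-1}$. The data that produce a given value of $M_\ell$ therefore form a product set over the groups. Hence the data of different groups remain independent given $M_\ell$.

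Let $U$ be a group of level $\ell$. Since $\ell<L$, there is an agent outside $U$, and its estimate is a function of $M_\ell$, $\Gamma$ and $z_{\mathcal V\setminus U}$. Conditional independence and Fano's inequality give

$$
H\Big(\sum_{i\in U}z_i\,\Big|\,M_\ell\Big)=H\Big(\sum_{i\in\mathcal V}z_i\,\Big|\,M_\ell,\,z_{\mathcal V\setminus U}\Big)\le\delta .
$$

Summing over the $2^{L-\ell}$ groups proves the claim.

2) Fix a round $k$. Let $Y_1,Y_2,\dots$ be the symbols of its level-$\ell$ delegates, indexed by group. Let $\mathcal J$ be the set of indices whose delegates advance to level $\ell+1$. For a value $g$ of $\Gamma$, put

$$
e_c(g)=H(Y_c\mid Y_1,\dots,Y_{c-1},M_\ell^{k-1},Z,\Gamma=g).
$$

Since $M_{\ell+1}^{k-1}$ is a sublist of $M_\ell^{k-1}$ and conditioning reduces entropy,

$$
H\big((Y_c)_{c\in\mathcal J}\mid M_{\ell+1}^{k-1},Z,\Gamma=g\big)\ge\sum_{c\in\mathcal J}e_c(g).
$$

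The broadcasts are blind, so $e_c(g)$ depends only on the coins of earlier rounds and on the coins of round $k$ at levels at most $\ell$. Given these coins, each $c$ belongs to $\mathcal J$ with probability $\frac12$. The mean of the right-hand side is therefore $\frac12H(Y_1,Y_2,\dots\mid M_\ell^{k-1},Z)$. Summing over $k$ and using the chain rule completes the proof. ∎

**Theorem 3.1.** On tournament trees, every protocol satisfies

$$
TR\ge\tfrac12(L+1)\beta-L(1+\epsilon\beta).\tag{4}
$$

*Proof.* Put $a_\ell=2^{\ell-L}H(M_\ell\mid Z_\ell)\ge0$. Since $Z_{\ell+1}$ is a function of $Z_\ell$, part 1) of Lemma 3.1 gives, for $\ell\le L-1$,

$$
\begin{aligned}
H(M_\ell\mid Z_{\ell+1})&=I(M_\ell;Z_\ell\mid Z_{\ell+1})+H(M_\ell\mid Z_\ell)\\
&\ge2^{L-\ell-1}\beta-2^{L-\ell}\delta+H(M_\ell\mid Z_\ell).
\end{aligned}
$$

Part 2) with $Z=Z_{\ell+1}$ then yields

$$
a_{\ell+1}\ge2^{\ell-L}H(M_\ell\mid Z_{\ell+1})\ge a_\ell+\tfrac12\beta-\delta .
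$$

Hence $a_{L-1}\ge(L-1)(\beta/2-\delta)$. Finally, $M_{L-1}$ consists of $2T$ symbols, so

$$
2TR\ge H(M_{L-1})=I(M_{L-1};Z_{L-1})+2a_{L-1}\ge2\beta-2\delta+2a_{L-1}.
$$

This proves (4). ∎

### B. Encoding-decoding scheme

Now let $N\ge2$ and the strongly connected graphs be arbitrary. Define

$$
\nu=\lceil\log N\rceil,\qquad K=(\nu+1)N^2,\qquad\eta=\sum_{s=1}^K\frac1s,\qquad\Lambda_N=\Big(1+\frac1\nu\Big)^2(2+\ln K).\tag{5}
$$

Then $\eta\le1+\ln K$ and $\Lambda_N=2\ln N+\ln\ln N+O(1)$.

A *digit* is an integer in $[0,2^{\nu^2})$. A *packet* is a residue modulo $2^b$, where $b=\nu(\nu+1)$. A sum of $N$ digits is less than $2^b$, so it is determined by its residue.

Each symbol consists of a header of $N^3$ bits and a payload of $R_0\ge b$ bits. We use two elementary procedures.

*Learning past graphs.* In its header, an agent lists all edges that it knows to have been present in each of the previous $N-1$ rounds. An edge is known to its receiver at once. By strong connectivity, each further round informs a new agent until all are informed. Thus every agent knows the graph of round $k$ at the start of round $k+N$.

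*Publishing a packet.* A packet held by one agent can be made known to all in $N-1$ rounds. That agent sends the packet repeatedly. Every other agent sends zero until it hears a nonzero value, and then repeats that value.

Publishing is too slow for the bulk of the data, for which we need two lemmas. The first lets a blind sender deliver different packets to different agents, nearly as if it had known its listeners, at the cost of a factor $\eta$.

**Lemma 3.2.** Let $a,P\ge1$ be integers. One sender holds a list of $aP$ packets for each of the other $N-1$ agents. In each of $P$ steps, its transmission is heard by a *designated* agent. This agent is arbitrary and unknown in advance, and its identity becomes known to all after the step. Let $P_j$ be the number of steps in which $j$ is designated.

There is a deterministic scheme that transmits at most $a\eta+N$ packets per step and has the following property. Once the sender has published $O(\sqrt P)$ further packets, each agent $j$ recovers at least $a(P_j-P/K)$ packets of its list. The positions of the recovered packets depend only on the sequence of designated agents. The implied constant depends only on $N$ and $a$.

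The second lemma distributes the result.

**Lemma 3.3.** Let $s\ge1$, $J=s+N-2$ and $R_0\ge N^2J$ be integers. Let agent 1 hold $s$ elements of the field with $2^{R_0}$ elements. There is a $J$-round protocol, with one field element per agent per round, that has the following property. For every sequence of strongly connected graphs, each agent can recover the $s$ elements from its received symbols and that sequence.

### C. Sufficient data rate

**Theorem 3.2.** Let $\rho\ge0$ and $R=\lfloor\Lambda_N\rho\rfloor+(\nu+2)N^3$. There is $\rho'>\rho$ such that the following holds for all sufficiently large $d$. If each agent holds $d$ digits, a deterministic protocol of rate $R$ gives every agent the $d$ componentwise sums within $d\nu^2/\rho'$ rounds, for every sequence of strongly connected graphs.

*Proof.* 1) Preparation. Put

$$
R_0=R-N^3,\qquad R_1=R_0-(N+\eta)b,\qquad a=\Big\lfloor\frac{R_0/b-N}{\eta}\Big\rfloor .
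$$

Since $\nu\le N-1$, we have $K\le N^3$ and $\eta\le1+3\ln N\le3N-2$. Hence

$$
(N+\eta)\nu\le(4N-2)(N-1)\le N^3-2 .
$$

It follows that

$$
R_1>\Lambda_N\rho,\qquad a\ge1,\qquad ab\eta\ge R_1,\tag{6}
$$

and that any number of packets up to $a\eta+N$ fits in a payload.

For each strongly connected graph, fix a spanning tree directed toward agent 1. Let $\sigma_k(i)$ be the parent of $i\ne1$ in the tree of round $k$. Thus $\sigma_k(i)$ hears $i$ in that round.

2) One stage. Let $P$ be a large multiple of $N$. Suppose that each agent $i\ne1$ has a batch of $aP$ packets for each $j\ne i$. During $P$ rounds, each such agent runs $N$ interleaved copies of Lemma 3.2, with $\sigma_k(i)$ as the designated agent. Each copy uses every $N$-th round and one $N$-th of each batch. The headers reveal the designated agent before the next step of the same copy, as the lemma requires.

The agents then wait $N$ rounds and publish the additional packets. This *stage* can be given a fixed length of $P+O(\sqrt P)$ rounds. At its end, agent $j$ has recovered at least

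$$
a(P_{ij}-P/K),\qquad P_{ij}=\#\{k:\sigma_k(i)=j\},\tag{7}
$$

packets of its batch from $i$, where $k$ ranges over the $P$ rounds. All agents know which packets these are.

3) Gathering the sums. Call each of the $d$ additions a *job*. The state of a job is a set $U\subseteq\mathcal V\setminus\{1\}$. The agents in $U\cup\{1\}$ hold packets, called *shares*, that add up to the desired sum. A new job has state $\mathcal V\setminus\{1\}$, and the shares are the agents' digits.

If $i\in U$ hands its share to $j$, then $j$ adds it to its own share, taken as zero if it has none. The state becomes

$$
U^{ij}=(U\cup\{j\})\setminus\{i,1\}.
$$

When the state is empty, agent 1 holds the sum.

Let $Q(U)$ be the number of jobs in state $U\ne\emptyset$ at the start of a stage. Put $Q(\emptyset)=0$ and $Q^*=\max_UQ(U)$. All agents know these numbers. For $i\ne1$ and $j\ne i$, let

$$
g_{ij}=\max_{U\ni i}\big(Q(U)-Q(U^{ij})\big)^+\le Q^* .
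$$

If $g_{ij}\ge N^2aP$, the batch from $i$ to $j$ consists of the shares of $i$ in $aP$ jobs that are in one maximizing state. That state contains enough jobs for different pairs to use different jobs, and all choices follow a fixed rule. The other batches contain dummy packets.

At the end of the stage, the recovered shares are handed over. Then $\lfloor aP(1-N^2/K)\rfloor$ new jobs are introduced, with dummy jobs filling the last stage if necessary.

For every spanning tree $\sigma$ directed toward agent 1,

$$
\sum_{i\ne1}g_{i\sigma(i)}\ge Q^*.\tag{8}
$$

To see this, start from a state $U$ attaining $Q^*$, and visit the agents $i\ne1$ with children before parents. Whenever the visited agent $i$ belongs to the current state $U$, replace $U$ by $U^{i\sigma(i)}$. Each replacement lowers the value of $Q$ by at most $g_{i\sigma(i)}$, and the final state is empty.

Summing (8) over the $P$ rounds gives

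$$
\sum_{i,j}g_{ij}\,a(P_{ij}-P/K)\ge aP(1-N^2/K)\,Q^*.\tag{9}
$$

Let $\Psi=\frac12\sum_UQ(U)^2$. With $N$, $a$ and $P$ fixed, each $Q(U)$ changes by a bounded amount in a stage, so

$$
\Delta\Psi=\sum_UQ(U)\,\Delta Q(U)+O(1).
$$

Each share handed from $i$ to $j$ contributes $-g_{ij}$ to this sum, and each new job contributes at most $Q^*$. Pairs with dummy batches have $g_{ij}=O(1)$. By (7) and (9), $\Delta\Psi$ is bounded above by a constant.

After all $d$ jobs have been introduced, we therefore have $\Psi=O(d)$, and only $O(\sqrt d)$ jobs are unfinished. Their shares are published in $O(\sqrt d)$ rounds. Agent 1 then knows all the sums.

4) Data rate. Agent 1 distributes the resulting $db$ bits by repeated use of Lemma 3.3 with $s=\nu N$. This is allowed because $J\le(\nu+1)N$ and $R_0\ge(\nu+1)N^3$. After $N$ more rounds, the headers have supplied the graphs needed for decoding.

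Note that $1-N^2/K=\nu/(\nu+1)$. Letting first $d$ and then $P$ tend to infinity, the total number of rounds per job is in the limit at most

$$
\Big(1+\frac1\nu\Big)\Big(\frac1a+\frac b{R_0}\Big)\le\Big(1+\frac1\nu\Big)\frac{b(\eta+1)}{R_1}\le\frac{\Lambda_N\nu^2}{R_1}.
$$

By (6), we may take any $\rho'\in(\rho,R_1/\Lambda_N)$ and then fix $P$ sufficiently large. ∎

**Remark 3.1.** Suppose instead that each agent is told its current out-neighbors before choosing its symbol. Then Theorem 3.2 holds with $\Lambda_N$ replaced by $2(1+1/\nu)^2$.

Indeed, run $N$ interleaved copies of step 3), with stages of one round and batches of $a=\lfloor R_0/b\rfloor$ packets. Introduce $a$ jobs per stage. Agent $i$ sends the batch for the out-neighbor $j$ with the largest $g_{ij}$. This value is at least $g_{i\sigma_k(i)}$, so (8) again bounds $\Delta\Psi$ by a constant. Step 4) then applies with $\eta$ replaced by $1$ and $R_1$ by $R_0-b$.

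## IV. General Linear Case

We now transfer both bounds to system (1). Choose coordinates in which $A$ is in real Jordan form, and let $\varrho_j$ be the modulus of the eigenvalue associated with coordinate $j$. In these coordinates, the admissible initial states still form a bounded neighborhood of the origin.

### A. Encoding-decoding scheme and distributed control law

Each agent chooses a symbol at the start of a window of Assumption 2.3 and repeats it throughout the window. A window thus becomes one round with a strongly connected graph.

Apply Theorem 3.2 with $\rho=Wh_\gamma$. Choose $\gamma_0\in(0,\gamma)$ such that $Wh_{\gamma_0}<\rho'$. Divide time into *frames* $[k\tau,(k+1)\tau)$, where $\tau\ge n$ is a multiple of $W$, and put

$$
d_j=\Big\lceil\frac{\tau\log^+(\varrho_j/\gamma_0)}{\nu^2}\Big\rceil .
$$

For large $\tau$ we have $\sum_jd_j\le\lfloor\rho'\tau/(W\nu^2)\rfloor$. We may therefore fix $\tau$ so that $\sum_jd_j$ additions can be completed in each frame.

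During frame $0$, agent $i$ applies zero input and determines $x^i(0)$ by observability. From then on it knows its state exactly. Let $c$ be a known constant strictly larger than all $\|x^i(0)\|$. The agent expands each number $(x^i_j(0)+c)/(2c)\in[0,1)$ in base $2^{\nu^2}$.

In each frame $k\ge1$, the agents add the next $d_j$ digits of coordinate $j$, for every $j$. At time $(k+1)\tau$ they all know the average $\hat x^k$ of the truncated initial states, and

$$
|\hat x^k_j-\bar x_j|\le2c\,\max\{1,\varrho_j/\gamma_0\}^{-k\tau}.\tag{10}
$$

This also holds for $k=0$ with $\hat x^0=0$.

By controllability, there is a gain $F$ such that $A+BF$ is nilpotent. The control law is

$$
u_i(t)=F\big(x^i(t)-A^t\hat x^k\big),\qquad(k+1)\tau\le t<(k+2)\tau,\quad k\ge0.\tag{11}
$$

### B. Convergence analysis and data rate

**Theorem 4.1.** Let $N\ge2$ and $0<\gamma\le1$, and let Assumptions 2.1–2.3 hold. Then, with $\Lambda_N$ as in (5),

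$$
\frac{1+\lfloor\log N\rfloor}{2}\,Wh_\gamma\;\le\;R^*\;\le\;\Lambda_N\,Wh_\gamma+\big(\lceil\log N\rceil+2\big)N^3.\tag{12}
$$

In particular, $R^*=\Theta(Wh_\gamma\log N)$, with absolute constants, whenever $Wh_\gamma\ge N^3$.

*Proof.* 1) Convergence. The protocol above has a rate no larger than the right-hand side of (12). By (10) and the Jordan form,

$$
\|A^t(\hat x^k-\bar x)\|=O(t^n\gamma_0^t),\qquad(k+1)\tau\le t<(k+2)\tau .
$$

On the same interval, the error $e^i(t)=x^i(t)-A^t\bar x$ satisfies

$$
e^i(t+1)=(A+BF)e^i(t)+BFA^t(\bar x-\hat x^k).
$$

Since $A+BF$ is nilpotent, $e^i(t)=O(t^n\gamma_0^t)=o(\gamma^t)$. The constants are uniform over the admissible initial states and switching signals. This proves the upper bound.

2) A hard switching signal. Let a protocol of rate $R$ achieve (2), and put $L=\lfloor\log N\rfloor$. At each time divisible by $W$, connect agents $1,\dots,2^L$ by an independent tournament tree, and attach each remaining agent to agent 1 by an undirected edge. At all other times there are no edges. Every realization satisfies Assumption 2.3.

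Let $x^i(0)=c_0X^i$, where $c_0>0$ is small enough for Assumption 2.2. The vectors $X^i$ are uniform on $[0,1)^n$ and are independent of each other and of the coins.

3) Reduction to the static case. Fix $\gamma_1>\gamma$ and a time $t$. Put

$$
q_j=\big\lceil\max\{1,\varrho_j/\gamma_1\}^t\big\rceil .
$$

For $i\le2^L$, write $q_jX^i_j=z_{ij}+v_{ij}$, with $z_{ij}$ an integer and $0\le v_{ij}<1$. Let $\Xi$ consist of all the $v_{ij}$ and of the vectors $X^i$ with $i>2^L$.

The vectors $z_i$ are independent and uniform on $\mathbb A=\prod_j\mathbb Z/q_j\mathbb Z$, and they are independent of $\Xi$. Moreover, $\beta=\log|\mathbb A|=th_{\gamma_1}+O(1)$.

Reveal $\Xi$ to all agents. Agent 1 can then simulate the agents $i>2^L$, since they communicate with no one else. For each value of $\Xi$, the protocol up to time $t$ is thus a protocol of Section III-A with $T=\lceil t/W\rceil$ rounds.

If $\varrho_j\le\gamma_1$, then all $z_{ij}$ vanish. Otherwise, an agent applies the inverse $t$-th power of the relevant Jordan block to the corresponding part of its state $x^i(t)$. By (2), this gives $\bar x_j$ with an error $O(t^n(\gamma/\varrho_j)^t)=o(1/q_j)$, where the constant may depend on the realization. The agent substitutes this estimate in

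$$
\sum_{i\le2^L}z_{ij}=\frac{Nq_j}{c_0}\,\bar x_j-\sum_{i\le2^L}v_{ij}-q_j\sum_{i>2^L}X^i_j
$$

and rounds to the nearest integer. For each realization, all results are correct once $t$ is large. By dominated convergence, the probability $\epsilon_t$ that some result is wrong tends to zero.

4) Data rate. Apply (4) for each value of $\Xi$ and average. This gives

$$
\lceil t/W\rceil R\ge\tfrac12(L+1)\beta-L(1+\epsilon_t\beta).
$$

Divide by $t$, let $t\to\infty$, and then let $\gamma_1\downarrow\gamma$. The lower bound in (12) follows. The last assertion holds because $\Lambda_N=O(\log N)$. ∎

**Remark 4.1.** The lower bound uses only undirected links. It remains valid if the agents know the distribution of the topology and all past graphs. The proof needs (2) only almost surely, so, by fixing the random seed, it also covers randomized protocols that succeed with probability one. In contrast, for $W=1$, Remark 3.1 shows that knowledge of the current listeners reduces the sufficient rate to $2(1+1/\nu)^2h_\gamma+(\nu+2)N^3$. The logarithmic factor is thus caused by not knowing the current listeners.

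**Remark 4.2.** If one only requires $x^i(t)-A^t\bar x\to0$, the minimum rate satisfies (12) with $\gamma=1$. Convergence implies (2) with $\gamma=1$, and step 1) of the proof gives convergence.

**Remark 4.3.** For the oscillators of order $2m$ in [5], $h_\gamma=2m\log(1/\gamma)$. Every protocol therefore needs

$$
R\ge mW\big(1+\lfloor\log N\rfloor\big)\log(1/\gamma),
$$

whatever the frequency. Once $2mW\log(1/\gamma)\ge N^3$, this is tight up to an absolute constant. At a fixed $\gamma<1$, no bound depending only on the agent dynamics can hold for all switching networks.

## V. Numerical Example

Consider the fourth-order oscillators of the example in [5], with $m=2$ and frequency $\pi/3$. The quantizer used there has nine output values, including silence, so $R=\log9$ in our convention. Let $W=1$. By Remark 4.3, every protocol with this alphabet has

$$
\gamma\ge9^{-1/(2+2\lfloor\log N\rfloor)} .
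$$

The table lists this bound and the two coefficients of $Wh_\gamma$ in (12).

| $N$ | Lower bound on $\gamma$ | Necessary coefficient | Sufficient coefficient $\Lambda_N$ |
|---|---|---|---|
| $5$ | $0.693$ | $1.5$ | $11.7$ |
| $2^{10}$ | $0.905$ | $5.5$ | $22.1$ |
| $2^{20}$ | $0.949$ | $10.5$ | $36.1$ |

Now move the four poles to the circle of radius $1.2$. Then $h_1=4\log1.2\approx1.052$, and the rate $\log9\approx3.170$ exceeds three times the entropy. For $N\ge64$, however, (12) requires at least $3.5h_1\approx3.68$ bits. In such networks, no protocol with nine symbols can guarantee even a bounded error from the average trajectory.

## VI. Concluding Remarks

We studied the data rate for average consensus of noise-free linear agents that broadcast blindly over a switching, jointly strongly connected network. A multiple of the entropy of order $W\log N$ is always necessary. It is also sufficient, up to an additive term that does not depend on the dynamics, and the poles may lie anywhere.

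Several questions remain. The coefficient of $Wh_\gamma$ lies between about $0.72\ln N$ and $(2+o(1))\ln N$, and we have not determined it exactly. We do not know whether the additive term can be removed, so the order of $R^*$ at low entropy is open. Our protocol uses exponentially many queues and very long frames, and its transients can be large. Practical protocols with a similar rate, and the effect of disturbances, are left for future work.

## Appendix

*Proof of Lemma 3.2.* Give each receiver $j$ its own set of $K$ labels, called *aliases* of $j$. For each nonempty set $S$ of aliases, the sender keeps a queue $X(S)$ and queues $Y(S,u)$, $u\in S$. The same letters denote their lengths.

A packet in any of these queues is wanted by the owners of all aliases in $S$. A packet in $Y(S,u)$ is already known to the owner of $u$. The sender also keeps a real counter $D_j\ge0$ for each receiver. Initially all queues are empty and all counters are zero. Let $\Phi$ be half the sum of the squares of all lengths and counters.

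1) Internal operations. Before each step, the sender applies the following operations, in a fixed order of priority, as long as one is possible.

(a) If $u$ is an alias of $j$ and $D_j\ge X(\{u\})+1$, it admits the next packet of the list of $j$ to $X(\{u\})$ and lowers $D_j$ by one.

(b) If $|S|=s$ and $\sum_{u\in S}Y(S,u)\ge(s-1)X(S)+s^2$, it removes one packet $p_u$ from each $Y(S,u)$, taking $p_u=0$ if that queue is empty. For a fixed $u_0\in S$, it places the $s-1$ differences $p_u-p_{u_0}$, $u\ne u_0$, in $X(S)$.

Operation (a) does not increase $\Phi$, and it lowers $\sum_jD_j$ by one. Operation (b) changes $\Phi$ by at most

$$
-s^2+s/2+(s-1)^2/2\le-1/2 .
$$

The operations therefore terminate. Afterwards,

$$
X(\{u\})\ge D_j-1\ \text{ for each alias }u\text{ of }j,\qquad\sum_{u\in S}Y(S,u)\le(|S|-1)X(S)+|S|^2.\tag{13}
$$

2) Choice of packets. Define

$$
g_j(S)=\max_{u\text{ alias of }j}\big(X(S)-Y(S\cup\{u\},u)\big)^+ .
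$$

We claim that there is a probability distribution $\alpha$, supported on at most $N$ sets, such that

$$
\eta\sum_S\alpha(S)g_j(S)\ge D_j-\frac1K\sum_vD_v-(2K+1)\qquad\text{for every }j.\tag{14}
$$

Let $\pi$ be any probability vector on the receivers, and put $w=\max_S\sum_j\pi_jg_j(S)\ge0$. By the minimax theorem, a distribution satisfying (14) exists if, for every $\pi$,

$$
\eta w\ge\sum_j(\pi_j-1/K)D_j-(2K+1).\tag{15}
$$

Carathéodory's theorem in $\mathbb R^{N-1}$ then reduces its support to at most $N$ sets.

To prove (15), let $\mathcal U$ contain $\lfloor K\pi_j\rfloor$ aliases of each $j$, and put $r=|\mathcal U|\le K$. If $r=0$, the right-hand side of (15) is negative and there is nothing to prove. Otherwise, every nonempty $S\subseteq\mathcal U$ satisfies

$$
Kw\ge\sum_{u\in\mathcal U}\big(X(S)-Y(S\cup\{u\},u)\big).
$$

Let $x_s$ be the mean of $X(S)$ over the $s$-element subsets of $\mathcal U$. Let $y_s$ be the mean of $Y(S,u)$ over these subsets and their elements. Put $x_{r+1}=y_{r+1}=0$. Averaging gives

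$$
Kw\ge rx_s-sy_s-(r-s)y_{s+1},\qquad1\le s\le r .
$$

By (13), $sy_s\le(s-1)x_s+s^2$. Substitute this bound for $y_s$ and $y_{s+1}$, and divide by $s$. With $f_s=(r-s+1)x_s/s$, we obtain

$$
\frac{Kw}{s}\ge f_s-f_{s+1}-s-\frac{(r-s)(s+1)}{s}\ge f_s-f_{s+1}-2K .
$$

Since $f_{r+1}=0$, summing over $s$ gives $K\eta w\ge rx_1-2K^2$. By (13) again,

$$
rx_1\ge\sum_j\lfloor K\pi_j\rfloor(D_j-1)\ge\sum_j(K\pi_j-1)D_j-K .
$$

This proves (15).

3) Transmission. The sender chooses $\alpha$ by a fixed rule. It transmits the first $\lceil a\eta\alpha(S)\rceil$ packets of each $X(S)$, skipping any queue that is too short. This takes at most $a\eta+N$ packets.

Let $j$ be the designated agent. For each transmitted queue with $g_j(S)>0$, the transmitted packets move to $Y(S\cup\{u\},u)$, where $u$ attains the maximum defining $g_j(S)$. The other packets stay in place. Then $D_j$ is replaced by $D_j+a-a/K$, and each other $D_v$ by $(D_v-a/K)^+$.

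All changes in this step are bounded in terms of $N$ and $a$, and a skipped queue has $g_j(S)\le X(S)=O(1)$. Hence

$$
\Delta\Phi\le a\Big(D_j-\frac1K\sum_vD_v\Big)-a\eta\sum_S\alpha(S)g_j(S)+O(1).
$$

By (14), this is bounded above by a constant. After $P$ steps we have $\Phi=O(P)$, so all lengths and counters are $O(\sqrt P)$.

By the counter updates, the number of packets admitted for $j$ is at most $aP$ and at least $a(P_j-P/K)-D_j$, where $D_j$ is the final value. The sender publishes the contents of all queues. It also publishes the next $\lceil D_j\rceil$ packets of the list of each $j$, or the rest of the list if that is shorter. These are $O(\sqrt P)$ packets in total.

4) Decoding. All lengths, counters and choices depend only on the sequence of designated agents, so every agent can reproduce them. We show, backwards in time, that the owner of an alias $u$ can recover every packet that was ever in a queue indexed by a set containing $u$.

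At the end this holds because the queues are published. It is preserved backwards through a transmission, because the index set of a moved packet does not shrink. It is preserved backwards through operation (b), because the owner of $u\in S$ knows $p_u$, and the differences then determine all the removed packets. Operation (a) removes nothing from the queues.

Each admitted packet of $j$ was once in $X(\{u\})$ for an alias $u$ of $j$, so $j$ recovers it. Together with the published packets, this gives the stated number. ∎

*Proof of Lemma 3.3.* In each round, agent 1 sends a linear combination of its $s$ elements. Every other agent sends a linear combination of the symbols of earlier rounds, with those it did not hear replaced by zero. Regard all coefficients as distinct indeterminates. They do not depend on the graphs.

Fix a sequence of graphs and an agent $j\ne1$. The symbols heard by $j$ are obtained from the $s$ elements by a matrix whose entries are polynomials of degree at most $J$. We show that some $s\times s$ minor is a nonzero polynomial.

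Form a directed graph whose vertices are the transmissions $(i,k)$, where $i$ is an agent and $k$ is a round. Draw an arc from $(v,k')$ to $(i,k)$ if $i\ne1$, $k'<k$, and $i$ heard $v$ in round $k'$.

Delete fewer than $s$ vertices. At least $J-s+1=N-1$ rounds remain untouched. Call agent 1 *reached*, and call another agent reached once it hears an undeleted transmission of an agent reached before that round. By strong connectivity, each untouched round reaches a new agent until all are reached. A path therefore remains from a transmission of agent 1 to a transmission heard by $j$.

By Menger's theorem, there are $s$ vertex-disjoint paths of this kind. Setting the coefficients to $0$ or $1$ so as to forward one element along each path gives a matrix of rank $s$. The required minor exists, and its degree is at most $sJ$.

Multiply these minors over all $j$ and all sequences of strongly connected graphs. The product is a nonzero polynomial of degree at most

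$$
N\,2^{N(N-1)J}\,sJ<2^{N^2J}\le2^{R_0},
$$

because $NsJ\le(NJ)^2/2<2^{NJ}$. A nonzero polynomial whose degree is less than the size of the field does not vanish everywhere. Any point at which the product is nonzero gives coefficients that work for all sequences. ∎
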